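# Stochastic Bandits Robust to Both Attacks and Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far regret bounds for stochastic bandits under adversarial attacks can be improved, and which of them survive when the rewards are also corrupted. The adversary spends $C'$ on corruptions before seeing the learner's action and $C$ on attacks after seeing it. The learner knows neither amount. For every number of arms $K$, horizon $T$ and small failure probability, we characterize all achievable regret bounds $F(C,C')$ up to a universal constant factor. Apart from two standard lower bounds, the only obstruction is a *chain condition* on $F$.

For a known attack budget, the natural combination $\tilde O(\sqrt{KT})+O(KC+C')$ of the two optimal bounds is impossible, and the correct attack term is $\Theta(KC\log\frac{eT}{KC})$. For an unknown attack budget, a bound $f(C)+C'$ above the statistical limit is achievable, up to constants, exactly when $K\int_0^\infty\log^+(T/f(c))\,dc\lesssim f(0)$. With clean regret $r$, the attack term can therefore be lowered to $T\exp(-(r/KC)^\eta)$ for every $\eta<1$, but not for $\eta=1$. The lower bound also shows that the logarithm in the best known attack terms for nonstochastic bandits is necessary.

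## 1 Introduction

Robust stochastic multi-armed bandits (MAB) have been studied under two adversaries. A *corruption* is chosen before the learner draws an arm (Lykouris et al., 2018), and an *attack* is chosen afterwards (Jun et al., 2018). Wang et al. (2024) separate the two models. A total corruption $C'$ adds $O(C')$ to the regret even when it is unknown. A total attack $C$ adds $\Theta(KC)$ when it is known. For unknown $C$, they give three different bounds:
$$\tilde O(\sqrt{KT}+KC^2),\qquad \tilde O(KC\sqrt T),\qquad \tilde O(\sqrt{KC}\,T^{2/3}).$$

Their lower bounds for unknown $C$ concern two polynomial families of regret bounds. Their comparison of the models also assumes that only one adversary is present. A learner may well face both, for example when its feedback is unreliable for an initial period of unknown length and an attacker is active afterwards.

**Stochastic MAB with attacks and corruptions.** We let the adversary use both budgets, and we ask which functions $F(C,C')$ can bound the regret of a single algorithm. The only assumption on the shape of $F$ is monotonicity. Setting $C'=0$ gives the attack model, and setting $C=0$ gives the corruption model. For failure probability $\delta$, the statistical limit is
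$$S:=\min\{T,\sqrt{KT\log(1/\delta)}\}.$$

**Contributions.** The answer depends on one quantity. Start from $b_0=0$ and repeatedly feed the regret bound back in as a corruption budget, so that $b_i=F(c_i,b_{i-1})$. Let $W(F)$ be the largest total $c_1+\dots+c_n$ that keeps every $b_i$ below $T$. Up to a universal factor in $F$, we prove that
$$F\text{ is achievable}\iff F(0,0)\ge\max\{S,\ K\,W(F)\}\ \text{ and }\ F(c,b)\ge\min\{b,T\}\text{ for all }c,b.$$

*Lower bounds.* In §3 we prove necessity. The argument for $W(F)$ uses constant gaps and corrupts only a fixed initial segment of rounds. It therefore also applies to gap-dependent bounds and to nonstochastic bandits.

*Algorithms.* In §4 we turn any $F$ satisfying the conditions into an algorithm with regret at most $120F$. A second tuning has expected regret $O(F+\sum_{k\ne k^*}\log^2T/\Delta_k)$, where the $\Delta_k$ are the reward gaps.

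*Known and unknown attack budget cases.* In §5 we evaluate the conditions. Table 1 lists the results.

**Table 1: Results overview.** Universal constants are omitted, and a known $C$ satisfies $KC<T$.

| Attack $C$ | Corruption $C'$ | Adversaries present | Optimal guarantee |
|---|---|---|---|
| known | known | both | $S+KC+C'$ |
| known | unknown | one, not known which | $S+KC+C'$ |
| known | unknown | both | $S+KC\log\frac{eT}{KC}+C'$, among bounds additive in $C'$ |
| unknown | unknown | both | $f(C)+C'$ iff $f(0)\gtrsim S+K\int_0^\infty\log^+\frac{T}{f(c)}dc$ |

*Separation between single and joint robustness.* The first three rows show that the logarithm appears only when the two adversaries act together and $C'$ is unknown. Adapting to the corruption level is free without attacks, but it has a price in their presence.

**Extended literature review.**

*Robustness against corruption.* Bounds additive in $C'$ are due to Gupta et al. (2019) and Zimmert and Seldin (2021). Jin and Zhou (2027) obtain one with the exact asymptotic constant for Gaussian rewards.

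*Robustness against attacks.* The $\Omega(KC)$ bound is proved by hiding the best arm (Bogunovic et al., 2021; Wang et al., 2024). For linear bandits in dimension $d$, He et al. (2022) show that clean regret $r$ can tolerate an unknown attack of about $r/d$ and no more. Up to logarithms, the slice $C'=0$ of our characterization is this known threshold. Liu et al. (2024) treat both adversaries, but they charge the whole perturbation in one measure or the other.

*Nonstochastic rewards.* For known $C$, Yang et al. (2020) obtain regret $O(\sqrt{KT\log K}+KC\log T)$. Di and Gu (2026) obtain the attack term $O(dC\log(dT))$ for linear bandits, against a lower bound of $\Omega(dC)$. Such algorithms can treat corrupted rewards as true ones, so the upper bound in the third row of Table 1 was essentially available. To our knowledge, the matching lower bound and the characterization for unknown $C$ are new.

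*Techniques.* Corrupting a prefix and then exploiting a window with little exploration is an idea of Auer and Chiang (2016) and Lykouris et al. (2018, Theorem 4); see also Castiglioni and Stradi (2026). We give each window its own attack budget, and show that packing such windows is the only further obstruction. Our algorithm is an implicitly normalized forecaster (Audibert and Bubeck, 2010) with implicit exploration (Kocák et al., 2014; Neu, 2015). Mixing several scales in one forecaster is also a known device (Chen et al., 2021). The new steps are the construction of the potential from $F$ and the pathwise bound on the effect of the attack.

## 2 Model: MAB with Attacks and Corruptions

There are $K\ge2$ arms and $T$ rounds. The raw reward vectors $X_t\in[0,1]^K$ are i.i.d. with mean $\mu$. Let $k^*$ be a best arm and let $\Delta_k=\mu_{k^*}-\mu_k$. The adversary knows the instance, the algorithm and the past.

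> **Procedure 1: Round $t$ under attacks and corruptions**
> 1. The adversary sees $X_t$ and chooses a corrupted vector $X'_t\in[0,1]^K$.
> 2. The learner, who sees neither vector, draws an arm $I_t$.
> 3. The adversary sees $I_t$ and chooses an attacked reward $\tilde X_t\in[0,1]$.
> 4. The learner observes $\tilde X_t$.

The total attack and the total corruption are
$$C=\sum_t|\tilde X_t-X'_{t,I_t}|,\qquad C'=\sum_t\|X'_t-X_t\|_\infty .$$
An adversary *has budgets $(c,b)$* if $C\le c$ and $C'\le b$ always hold.

**Regret objective.** We study $R_t=\sum_{s\le t}\Delta_{I_s}$. By Azuma's inequality, $R_T$ differs from the realized regret of Wang et al. (2024) by $O(S)$ with probability $1-\delta$. Logarithms are natural unless a base is shown, and $\log^+=\max\{\log,0\}$. Unless stated otherwise, $0<\delta\le1/64$.

A *profile* is a function $F:[0,\infty)^2\to[1,\infty]$ that is nondecreasing in each argument. Write $F_0=F(0,0)$. An algorithm *attains* $F$ if
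$$\Pr(R_T>F(c,b))\le\delta$$
for every instance, every $(c,b)$ and every adversary with budgets $(c,b)$.

Values of $F$ that are at least $T$ impose no requirement. A known budget is therefore a special case: set $F=\infty$ beyond it.

**The chain condition.** A *chain* of $F$ is a finite, possibly empty, sequence $c_1,\dots,c_n\ge0$ such that the numbers
$$b_0=0,\qquad b_i=F(c_i,b_{i-1})$$
are all less than $T$. Its *weight* is $\sum_ic_i$ and its *end* is $b_n$. Let $W(F)$ be the supremum of the weights of all chains. Our three conditions are:

- **(A1)** $F_0\ge S$.
- **(A2)** $F(c,b)\ge\min\{b,T\}$ for all $c,b$.
- **(A3)** $F_0\ge K\,W(F)$.

If $F\le\bar F$, then every chain of $\bar F$ is a chain of $F$. Hence each condition passes from a profile to all larger ones.

## 3 Lower Bounds

We first treat arbitrary profiles and then specialize to two classes. The proofs are in Appendix A.

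### 3.1 A General Lower Bound

**Theorem 1.** *Suppose that an algorithm attains $F$. If $\delta\le1/10$, then $5F$ satisfies (A2) and (A3). If $\delta\le1/64$, then $20F$ satisfies all three conditions.*

Corruption can hide a good arm until round $b$, and the attack can then hide its next $c$ pulls. The learner must therefore pull every bad-looking arm more than $c$ times between rounds $b$ and $5F(c,b)$. It must do so even when no adversary is present. A chain is a sequence of disjoint windows of this kind, and their costs add up.

### 3.2 Two Lower Bounds for Special Classes of Guarantees

For a nondecreasing $f:[0,\infty)\to[1,\infty]$ and a slope $a\ge2$, define
$$J_a(f):=\int_0^\infty\Big\lceil\log_a^+\frac{T}{f(c)}\Big\rceil dc=\sum_{i\ge0}\big|\{c:f(c)<Ta^{-i}\}\big|,$$
where $|\cdot|$ denotes length.

**Proposition 2 (Additive bounds).** *If an algorithm attains $f(C)+aC'$, then $K J_a(25f)\le25f(0)$. In particular, for every $c>0$,*
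$$f(c)\ge\frac T{25}\,a^{-25f(0)/(Kc)}.$$

Once the clean regret is fixed, this loss can be polynomial. Take $K$, $a$ and $\delta$ constant and $f(0)=O(\sqrt T)$. Without corruption, an attack of size $\sqrt{T/\log T}$ can be absorbed within regret $O(\sqrt T)$. In a bound additive in $C'$, its term must be $T^{1-o(1)}$.

**Proposition 3 (Known attack budget).** *Let $0<c<T/K$.*

1. *If an algorithm attains the profile that equals $r+aC'$ for $C\le c$ and is infinite otherwise, where $a\ge2$, then*
$$r\ge\frac{Kc}{75}\Big(1+\log_a\frac{T}{Kc}\Big).$$
2. *Consider nonstochastic bandits with rewards in $[0,1]$ fixed in advance and with known attack budget $c$. Every algorithm has worst-case expected regret $\Omega(Kc\log\frac{eT}{Kc})$ against the best fixed arm.*

Part 2 shows that the term $KC\log T$ of Yang et al. (2020) has the optimal order whenever $KC\le T^{1-\Omega(1)}$. The same holds for the term $dC\log(dT)$ of Di and Gu (2026) when $d\ge2$ and $\max\{d,dC\}\le T^{1-\Omega(1)}$. To see this, take the actions $0,e_1,\dots,e_d$. A $d$-armed learner can simulate action $0$ by pulling any arm and reporting reward zero.

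## 4 Algorithms for Every Achievable Bound

Fix a profile $F$ satisfying (A2) and (A3), and write $W=W(F)$. The proofs for this section are in Appendices B–D.

### 4.1 INF-R: An Algorithm with Gap-Independent Upper Bound

The learner can afford about $W$ extra pulls of each arm. The design problem is to decide when to spend this *reserve*.

Let $V(x)$ be the supremum of the weights of chains with end at most $x$. For $j=0,\dots,\lceil\log_2T\rceil$, put
$$w_j=V(2^j)-V(2^{j-1}).$$
These weights are nonnegative and sum to $W$. Given constants $\beta$ and $\sigma$, let $s_j=\sigma2^j$ and
$$U(x)=\beta\sum_j\frac{w_js_j}{s_j+x},\qquad u(x)=-U'(x)=\beta\sum_j\frac{w_js_j}{(s_j+x)^2}.$$

> **Algorithm 2: INF-R, the Implicitly Normalized Forecaster with Reserves**
>
> **Input:** the function $u$, a nondecreasing sequence $A_t>0$, and a rule for $\gamma_{t,k}>0$.
>
> Set $\hat L_0=0\in\mathbb R^K$ and $\psi_t(x)=A_t/x^2+u(x)$. In each round $t$:
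> 1. Find $\lambda_t<\min_k\hat L_{t-1,k}$ with $\sum_k\psi_t(\hat L_{t-1,k}-\lambda_t)=1$.
> 2. Set $x_{t,k}=\hat L_{t-1,k}-\lambda_t$ and $p_{t,k}=\psi_t(x_{t,k})$.
> 3. Draw $I_t\sim p_t$ and observe the loss $\tilde\ell_t=1-\tilde X_t$.
> 4. Set $\hat\ell_{t,k}=\mathbb 1\{I_t=k\}\,\tilde\ell_t/(p_{t,k}+\gamma_{t,k})$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

As a function of $\lambda_t$, the sum in Line 1 increases continuously and strictly from $0$ to $\infty$. So $\lambda_t$ exists and is unique.

Call $x_{t,k}$ the *position* of arm $k$. A unit of corruption moves a position by $O(1)$ on average, whereas a unit of attack can move it by up to $1/u(x)$. Pushing the best arm from $x$ to $y$ by attacks therefore costs about $U(x)-U(y)$ or more. The weights $w_j$ are chosen so that an attack $c$ starting from position about $b$ runs out at about $F(c,b)$.

**Theorem 4.** *Let $F$ satisfy (A1)–(A3). Run INF-R with*
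$$\beta=4,\qquad\sigma=20,\qquad A_t=T,\qquad\gamma_{t,k}=\sqrt{\log(3/\delta)/(KT)}.$$
*Against every adversary, with probability at least $1-\delta$,*
$$R_T\le120\,F(C,C'),$$
*where $C$ and $C'$ are the realized totals.*

Theorems 1 and 4 give the characterization. If any algorithm attains $F$, then an instance of INF-R attains $2400F$.

### 4.2 A Second Tuning with Gap-Dependent Upper Bound

**Theorem 5.** *Let $F$ satisfy (A2) and (A3), and let $T\ge2$ and $\alpha=12\log T$. Run INF-R with*
$$\beta=16,\qquad\sigma=20000,\qquad A_t=\alpha t,\qquad\gamma_{t,k}=\alpha/\min\{x_{t,k},T\}.$$
*If the best arm is unique and the adversary has budgets $(c,b)$, then*
$$\mathbb E R_T=O\Big(F(c,b)+\sum_{k\ne k^*}\frac{\log^2T}{\Delta_k}\Big).$$
*Conversely, let $F$ be any profile and let $\Lambda\ge0$. If some algorithm always has $\mathbb ER_T\le F(c,b)+\Lambda\sum_{k\ne k^*}1/\Delta_k$, then $50(F+2K\Lambda)$ satisfies (A2) and (A3).*

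Since $K\le2\sum_{k\ne k^*}1/\Delta_k$, the two directions match up to constants for every $\Lambda\ge\log^2T$. We do not know whether $\log^2T$ can be lowered to $\log T$ for all profiles.

## 5 Tight Bounds with Known and Unknown Attack Budget

The two corollaries below are proved in Appendix E.

### 5.1 Known Attack Budget

**Corollary 6.** *Let $0<c<T/K$ and $a\ge240$. Consider the profile that equals $r+aC'$ for $C\le c$ and is infinite otherwise. The infimum of the values $r$ for which it can be attained is*
$$\Theta\Big(S+Kc\Big(1+\log_a\frac{T}{Kc}\Big)\Big).$$

**Remark 7 (When the logarithm disappears).** Suppose that both budgets $(c,b)$ are known. Take $F=S+Kc+b$ on $[0,c]\times[0,b]$ and $F=\infty$ elsewhere. Every chain has at most one term, so $W(F)\le c$.

Suppose instead that only one adversary is present. Take $F(C,0)=S+Kc$ for $C\le c$, take $F(0,C')=S+Kc+C'$, and let $F=\infty$ elsewhere. Only the first term of a chain can be positive, so again $W(F)\le c$.

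Theorem 4 applies to both profiles, which gives the first two rows of Table 1.

### 5.2 Unknown Attack Budget

**Corollary 8.**

1. *Let $a\ge2$. If $f(0)\ge\max\{S,KJ_a(f)\}$, then INF-R attains $120(f(C)+aC')$. Conversely, if any algorithm attains $f(C)+aC'$, then $25f$ satisfies this inequality.*
2. *For $S\le r<T$, let*
$$f_\eta(c)=r+T\exp\big(1-(r/Kc)^\eta\big),\qquad f_\eta(0)=r.$$
*For $0<\eta<1$, INF-R attains $\frac{360}{1-\eta}f_\eta(C)+240C'$. If an algorithm attains $\kappa(f_1(C)+C')$, then $\kappa\to\infty$ as $T/r\to\infty$.*

**Remark 9 (Comparison with the polynomial bounds).** For fixed $\eta,q>0$, we have $f_\eta(c)=r+O(T(Kc/r)^q)$. Consider the choices
$$(r,q)=(S,2),\qquad(S,1),\qquad(S+\sqrt K\,T^{2/3},\,1/2).$$
For $C\ge1$, they imply the three unknown-budget bounds of Wang et al. (2024), up to the logarithms those bounds hide. Each of the three can thus be made robust to corruption at an additive cost $O(C')$. At the same time, its attack term can be made to vanish faster than any power of $KC/r$.

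**Concluding remark.** The chain condition determines, up to constants, which regret bounds are achievable under attacks and corruptions together. Two questions remain open. One is the factor $\log T$ left in Theorem 5. The other is the corresponding condition for structured bandits.

## Appendix A: Proofs for Lower Bounds

**Proof of Theorem 1.** We use instances with deterministic rewards. In $\mathcal I_1$, arm 1 pays $1/2$ and all other arms pay $0$. For $k\ge2$, the instance $\mathcal I_k$ differs from $\mathcal I_1$ only in that arm $k$ pays $1$.

Run the algorithm on $\mathcal I_1$ without an adversary. Let $\mathcal E$ be the event $R_T\le F_0$, so that $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, the arms other than arm 1 receive at most $2F_0$ pulls in total. Let $N_k(b,\tau]$ count the pulls of arm $k$ in rounds $b<t\le\tau$ of this run.

*One window.* Fix $k\ge2$ and a pair $(c,b)$ with $\tau:=5F(c,b)<T$. On $\mathcal I_k$, let the adversary corrupt arm $k$ to $0$ in all rounds $t\le b$. After that, it attacks the next $\lfloor c\rfloor$ pulls of arm $k$ to $0$. This adversary has budgets $(c,b)$.

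Give the learner the same random seed in both runs. If $N_k(b,\tau]\le c$, the two runs agree through round $\lfloor\tau\rfloor$. If $\mathcal E$ also holds, then by that round the number of pulls of arm 1 is at least
$$\lfloor\tau\rfloor-2F_0>5F(c,b)-1-2F_0\ge2F(c,b).$$
Each such pull costs $1/2$ in $\mathcal I_k$, so the regret there exceeds $F(c,b)$. This has probability at most $\delta$. Hence
$$\Pr\big(\mathcal E\cap\{N_k(b,\tau]>c\}\big)\ge1-2\delta\ge4/5.\tag{1}$$
In particular, the window is nonempty, so $\tau>b$. This proves (A2) for $5F$.

*Many windows.* Take a chain of $5F$. Its numbers $b_i$ are increasing by what we just proved, so the windows $(b_{i-1},b_i]$ are disjoint. By (1),
$$2F_0\ge\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{k\ge2}\sum_iN_k(b_{i-1},b_i]\Big]\ge\frac45(K-1)\sum_ic_i\ge\frac{2K}5\sum_ic_i .$$
This proves (A3) for $5F$.

*The statistical limit.* This part is standard; compare Gerchinovitz and Lattimore (2016). Let $P$ be the law of the run when all arms are Bernoulli$(1/2)$. Choose an arm $k$ with at most $T/K$ expected pulls under $P$. Let $P'$ be the law when its mean is raised by $\epsilon=S/(5T)\le1/5$.

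Let $\mathcal H$ be the event that arm $k$ is pulled at most $3T/4$ times. Markov's inequality gives $P(\mathcal H)\ge1/3$. Under $P'$, the regret on $\mathcal H$ is at least $S/20$. So $F_0<S/20$ would imply $P'(\mathcal H)\le\delta$. Data processing and the chain rule would then give
$$\tfrac16\log\tfrac1\delta\le\tfrac13\log\tfrac1\delta-\log2\le\mathrm{KL}(P\|P')\le\tfrac TK\cdot\tfrac83\epsilon^2\le\tfrac8{75}\log\tfrac1\delta,$$
which is a contradiction. ∎

**Proof of Proposition 2.** Let $F(c,b)=f(c)+ab$. We use only that $5F$ satisfies (A3).

Put $\rho=10a$ and $v_i=T\rho^{-i}/2$. The sets $\Gamma_i=\{c:20f(c)<T\rho^{-i}\}$, for $i\ge0$, are nested intervals starting at $0$. If all are empty, then $J_a(25f)=0$. Otherwise let $\Gamma_0,\dots,\Gamma_n$ be the nonempty ones, and choose any $z_i\in\Gamma_i$. For $b\le v_{i+1}$,
$$5F(z_i,b)<v_i/2+v_i/2=v_i<T.$$
Thus $z_n,\dots,z_0$ is a chain of $5F$. Taking suprema over the $z_i$ gives $W(5F)\ge J_\rho(20f)$.

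Since $\rho\le a^5$, we have $J_a\le5J_\rho$. Therefore
$$KJ_a(25f)\le KJ_a(20f)\le5KW(5F)\le25f(0).$$
The pointwise bound follows because monotonicity gives $J_a(25f)\ge c\log_a\frac{T}{25f(c)}$. ∎

**Proof of Proposition 3.** For part 1, put $z=25r/(Kc)$ and $y=T/(Kc)>1$. If $z\ge y$, then $z\ge1$ and $z\ge\log_ay$. Otherwise Proposition 2 gives $z\ge\lceil\log_a(y/z)\rceil\ge1$. Since $\log_az\le z$, this also gives $2z\ge\log_ay$. In both cases $3z\ge1+\log_ay$, as claimed.

For part 2, let $r$ be the worst-case expected regret of an algorithm. The first round alone shows that $r\ge1/2$.

In each instance used to prove (A2) and (A3), the corrupted rewards $X'_t$ form a table fixed in advance. The corruption only lowers rewards, and it lowers the total of the best arm by at most $b$. So $R_T$ is at most $b$ plus the regret on that table, and $\mathbb ER_T\le r+b$.

By Markov's inequality, on these instances the algorithm meets the bound $10r+10C'$ for $C\le c$, with $\delta=1/10$. The proofs of Proposition 2 and of part 1 need nothing more. Applying part 1 with $10r$ in place of $r$ and with $a=10$ completes the proof. ∎

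## Appendix B: Lemmas for Upper Bounds

We write $*$ for $k^*$, and put $\ell_t=1-X_t$ and $\ell'_t=1-X'_t$. The attack in round $t$ is $\epsilon_t=|\tilde\ell_t-\ell'_{t,I_t}|$. Set $A_{T+1}=A_T$ and define $x_{T+1}$ as in the algorithm. Since $p_{t,k}\ge A_t/x_{t,k}^2$, we always have
$$1/x_{t,k}\le\sqrt{p_{t,k}/A_t}.\tag{2}$$

The first lemma shows that the reserve stops an attack in time.

**Lemma 10.** *Suppose that $F(c,b)<T$, and let $m=\max\{F_0,b\}$. Then $Kc\le F_0$ and $m\le F(c,b)$. Suppose further that $c>0$ and that $0=D_0\le\dots\le D_T$ satisfy*
$$\sum_t(D_t-D_{t-1})\,u(\sigma m+D_{t-1})\le\beta c/4 .$$
*Then $\sigma m+D_T\le6\sigma F(c,b)$.*

*Proof.* The single term $c$ is a chain, so $Kc\le KW\le F_0$. The bound $m\le F(c,b)$ follows from (A2) and monotonicity.

Appending $c$ to a chain with end at most $b$ gives a chain with end at most $F(c,b)$. Hence
$$V(F(c,b))\ge V(b)+c.$$
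The indices with $2^j<2F(c,b)$ have total weight at least $V(F(c,b))$. Those with $2^j\le b$ have total weight at most $V(b)$. Those with $2^j<F_0$ have weight zero. So the indices with
$$m\le2^j<2F(c,b)$$
have total weight at least $c$.

Suppose that $\sigma m+D_T>6\sigma F(c,b)$. For each of these indices,
$$\frac{s_j}{s_j+\sigma m}\ge\frac12,\qquad\frac{s_j}{s_j+\sigma m+D_T}<\frac14 .$$
Therefore $U(\sigma m)-U(\sigma m+D_T)>\beta c/4$. Since $u$ is nonincreasing, this difference is at most the sum in the hypothesis. This is a contradiction. ∎

Next we bound the position of the best arm. Define
$$g_t=\min\Big\{1,\frac{\gamma_{t,I_t}+1/x_{t,I_t}}{p_{t,I_t}}\Big\},\qquad G_t=\sum_{s\le t}g_s,\qquad B_t=\sum_{s\le t}\frac{\mathbb 1\{I_s=*\}\,\epsilon_s}{p_{s,*}+\gamma_{s,*}},$$
$$Y_t=\sum_{s\le t}\Big(\frac{\mathbb 1\{I_s=*\}\,\ell'_{s,*}}{p_{s,*}+\gamma_{s,*}}-\ell'_{s,*}\Big),\qquad Z_t=\sum_{s\le t}(\ell_{s,*}-\ell_{s,I_s}+\Delta_{I_s}).$$
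Here $B_t$ bounds the bias that attacks put into the estimate of the best arm. We use the potential
$$\Phi_t(L)=\max_{\lambda<\min_kL_k}\Big\{\lambda-\sum_k\Psi_t(L_k-\lambda)\Big\},\qquad\Psi_t(x)=\frac{A_t}x+U(x).$$
The objective is concave in $\lambda$, and $\Psi_t'=-\psi_t$. So at $L=\hat L_{t-1}$ the maximizer is $\lambda_t$.

**Lemma 11.** *Let $M=\beta KW+2C'+C$. For $0\le t\le T$,*
$$x_{t+1,*}+R_t\le2\sqrt{KA_{t+1}}+M+G_t+Y_t+Z_t+B_t .$$

*Proof.* We bound the change of the potential due to a loss, then the change due to $A_t$, and then sum.

*Loss update.* The function $x^2\psi_t(x)$ is nondecreasing. Integrating gives, for $x>0$ and $z>-x$,
$$\Psi_t(x)-\Psi_t(x+z)\ge\psi_t(x)\frac{xz}{x+z}.\tag{3}$$
Let $d_t=\Phi_t(\hat L_t)-\Phi_t(\hat L_{t-1})$. Write $p,x,\gamma,\hat\ell$ for the values at arm $I_t$ in round $t$. Using $\lambda=\lambda_t$ in $\Phi_t(\hat L_t)$ and applying (3),
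$$d_t\ge\frac{p\hat\ell}{1+\hat\ell/x}=\frac{p\tilde\ell_t}{p+\gamma+\tilde\ell_t/x}\ge\tilde\ell_t-g_t.\tag{4}$$

*Change of $A_t$.* For $x,y>0$, we have $A_{t-1}/y+A_ty/x^2\ge2\sqrt{A_{t-1}A_t}/x$. Together with the convexity of $U$, this gives
$$\Psi_{t-1}(y)\ge\Psi_t(x)-\psi_t(x)(y-x)-2(\sqrt{A_t}-\sqrt{A_{t-1}})\sqrt{A_t}/x.$$
Apply this with $x=x_{t,k}$ and $y=\hat L_{t-1,k}-\lambda$. Sum over $k$, use (2), and maximize over $\lambda$. The result is
$$\Phi_t(\hat L_{t-1})\ge\Phi_{t-1}(\hat L_{t-1})-2(\sqrt{A_t}-\sqrt{A_{t-1}})\sum_k\sqrt{p_{t,k}}.$$

*Summation.* Taking $\lambda=-\sqrt{KA_1}$ shows that $\Phi_1(0)\ge-2\sqrt{KA_1}-\beta KW$. Hence
$$\Phi_{t+1}(\hat L_t)\ge\sum_{s\le t}d_s-2\sqrt{KA_1}-\beta KW-2\sum_{s=2}^{t+1}(\sqrt{A_s}-\sqrt{A_{s-1}})\sum_k\sqrt{p_{s,k}}.\tag{5}$$
In the other direction, evaluating at the maximizer gives
$$\Phi_{t+1}(\hat L_t)\le\hat L_{t,*}-x_{t+1,*}-A_{t+1}/x_{t+1,*}.\tag{6}$$
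Finally, the definitions give
$$\hat L_{t,*}-\sum_{s\le t}\tilde\ell_s\le Y_t+B_t+\sum_{s\le t}(\ell'_{s,*}-\tilde\ell_s)\le Y_t+B_t+Z_t-R_t+2C'+C.$$
Combine this with (4), (5), (6) and $\sum_k\sqrt{p_{s,k}}\le\sqrt K$. ∎

The last lemma collects standard concentration bounds. Its second part is the argument of Neu (2015).

**Lemma 12.** *Fix $\xi>0$, $n\le T$, and a predictable sequence $0\le\theta_s\le\gamma_{s,*}$. Each of the following holds with probability at least $1-e^{-\xi}$:*

1. *$G_t\le2\sum_{s\le t}\sum_k(\gamma_{s,k}+1/x_{s,k})+\xi$ for all $t$.*
2. *$\sum_{s\le t}\theta_s(Y_s-Y_{s-1})\le\xi$ for all $t$.*
3. *$Z_t\le\sqrt{2n\xi}$ for all $t\le n$.*

*Proof.* Given the past, $I_s$ is independent of $(\ell_s,\ell'_s)$.

For part 1, use $e^g\le1+2g$ on $[0,1]$. The conditional mean of $g_s$ is at most $\sum_k(\gamma_{s,k}+1/x_{s,k})$.

For part 2, if $\ell\in[0,1]$ and $0\le\theta\le\gamma$, then
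$$\frac{\theta\ell}{p+\gamma}\le\frac{\theta\ell}{p+\theta\ell}\le\log\Big(1+\frac{\theta\ell}p\Big).$$
So given the past and $\ell'_s$, the mean of $e^{\theta_s(Y_s-Y_{s-1})}$ is at most $e^{-\theta_s\ell'_{s,*}}(1+\theta_s\ell'_{s,*})\le1$.

Both parts now follow from Ville's inequality for nonnegative supermartingales.

For part 3, given the past and $I_s$, the increment of $Z$ has mean zero and lies in an interval of length 2. Apply the maximal Hoeffding–Azuma inequality. ∎

## Appendix C: Proof for the Gap-Independent Upper Bound

**Proof of Theorem 4.** We may assume $F_0<T$. Then (A1) gives $S=\sqrt{KT\log(1/\delta)}<T$. Put $\xi=\log(3/\delta)$, so that $1\le\xi\le2\log(1/\delta)\le T$. By (2),
$$\sum_k(\gamma_{s,k}+1/x_{s,k})\le2\sqrt{K\xi/T}.$$
Apply Lemma 12 with $n=T$ and $\theta_s=\gamma_{s,*}$. With probability at least $1-\delta$, for all $t$,
$$G_t\le5\sqrt{KT\xi},\qquad Y_t\le\sqrt{KT\xi},\qquad Z_t\le\sqrt{KT\xi}.$$

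Fix an outcome in this event. If $F(C,C')\ge T$, there is nothing to prove. Otherwise put $m=\max\{F_0,C'\}$. By (A3) and Lemma 10, $M\le7m$. Also $9\sqrt{KT\xi}\le13S\le13m$. Lemma 11 becomes
$$x_{t+1,*}+R_t\le20m+B_t\qquad(0\le t\le T).\tag{7}$$

If $C=0$, then $B_T=0$ and $R_T\le20m\le20F(C,C')$.

If $C>0$, then (7) gives $p_{t,*}\ge u(20m+B_{t-1})$. Therefore
$$\sum_t(B_t-B_{t-1})\,u(20m+B_{t-1})\le\sum_t\epsilon_t=C.$$
Lemma 10 with $\beta=4$ and $\sigma=20$ gives $20m+B_T\le120F(C,C')$. Now apply (7) at $t=T$. ∎

## Appendix D: Proof for the Gap-Dependent Bound

**Proof of Theorem 5.** We start with the converse. The instances $\mathcal I_k$ of Appendix A have unique best arms and satisfy $\sum_{k\ne*}1/\Delta_k\le2K$. By Markov's inequality, on these instances the algorithm meets the bound $10(F+2K\Lambda)$ with $\delta=1/10$. The proof of Theorem 1 then gives the claim.

For the upper bound, the cases $F(c,b)\ge T$ and $K\alpha>T$ follow from $R_T\le T$. So assume $F(c,b)<T$ and $K\alpha\le T$. This forces $T\ge16$ and $\alpha\ge16$, and hence $x_{t,k}\ge4$. Put $m=\max\{F_0,b\}$. Then $M\le19m$ by (A3) and Lemma 10. By (2),
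$$\gamma_{t,k}+1/x_{t,k}\le(\alpha+1)\sqrt{p_{t,k}/(\alpha t)}+\alpha/T.\tag{8}$$
The sum of (8) over $k$ is at most $3\sqrt{K\alpha/t}$.

*Step 1: the position of the best arm.* Take $\xi=3\log T=\alpha/4$ in Lemma 12. Use part 1 once and part 3 for each $n\le T$. Use part 2 for each $v\in\{1,\dots,T\}$, with
$$\theta_s=(\alpha/v)\,\mathbb 1\{\min(x_{s,*},T)\le v\}.$$
All these bounds hold on an event $\mathcal G$ of probability at least $1-3T^{-2}$.

Let $\bar x_t=\max_{s\le t}x_{s,*}$. On $\mathcal G$, for $1\le t\le T$,
$$G_t\le\min\{t,\,12\sqrt{KA_t}+\xi\}\le13\sqrt{KA_t},\qquad Z_t\le\sqrt{KA_t},\qquad Y_t\le\bar x_t/2.$$
The last bound uses $v=\lceil\min(\bar x_t,T)\rceil\le2\bar x_t$. Apply Lemma 11 at times $0,\dots,t-1$ and take the maximum:
$$\bar x_t\le16\sqrt{KA_t}+M+B_{t-1}+\bar x_t/2.$$
Therefore
$$x_{t,*}\le32\sqrt{KA_t}+2(M+B_{t-1}).\tag{9}$$

*Step 2: the bias.* Call round $t$ *near* if $x_{t,*}\le64\sqrt{KA_t}$, and *far* otherwise. In a near round, $p_{t,*}\ge1/(4096K)$. So the near rounds contribute at most $4096Kc\le4096m$ to $B_T$.

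Let $D_t$ be four times the contribution of the far rounds to $B_t$. On $\mathcal G$, inequality (9) shows that in a far round
$$x_{t,*}\le4(M+B_{t-1})\le4(19+4096)m+D_{t-1}\le\sigma m+D_{t-1}.$$
Consequently,
$$\sum_t(D_t-D_{t-1})\,u(\sigma m+D_{t-1})\le4c=\beta c/4.$$
If $c>0$, Lemma 10 gives $D_T\le6\sigma F(c,b)$. If $c=0$, then $D_T=0$. Outside $\mathcal G$, we still have $B_T\le T^2/\alpha$, because $\gamma_{t,*}\ge\alpha/T$. Thus
$$\mathbb EB_T=O(F(c,b)).\tag{10}$$

*Step 3: self-bounding.* This step follows the method of Zimmert and Seldin (2021). Put $Q_t=\sum_{k\ne*}\sqrt{p_{t,k}}$. Compare (5) and (6) at $t=T$, using $\sum_k\sqrt{p_{t,k}}\le1+Q_t$ and $x+A_T/x\ge2\sqrt{A_T}$. This gives
$$0\le\sum_t(\hat\ell_{t,*}-d_t)+2\sqrt{K\alpha}+16KW+2\sum_t\sqrt{\alpha/t}\,Q_t.\tag{11}$$

If $I_t\ne*$, then (4) gives
$$\hat\ell_{t,*}-d_t\le-\ell'_{t,I_t}+\epsilon_t+g_t.$$
If $I_t=*$, write $p=p_{t,*}$ and $\hat\ell=\hat\ell_{t,*}\le1/p$. We claim that
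$$\hat\ell-d_t\le(1-p)\hat\ell+\frac{8Q_t}{p\sqrt{A_t}}.\tag{12}$$

- Suppose $p\le1/2$. The first inequality in (4) gives $d_t\ge p\hat\ell-1/(p\,x_{t,*})$. Now use (2) and $\sqrt p\le\sqrt{1-p}\le Q_t$.
- Suppose $p>1/2$. Then $\hat\ell\le2\le x_{t,k}/2$ for all $k$. Use $\lambda=\lambda_t+\hat\ell$ in $\Phi_t(\hat L_t)$, and apply (3) with $z=-\hat\ell$. This gives $d_t\ge\hat\ell-\sum_{k\ne*}p_{t,k}(\hat\ell+8/x_{t,k})$. Now use (2).

This proves (12). Its first term satisfies
$$(1-p)\hat\ell\le\ell'_{t,*}/p-\ell'_{t,*}+B_t-B_{t-1}.$$
Averaging over $I_t$ and using (8), we obtain
$$\mathbb E[\hat\ell_{t,*}-d_t]\le\mathbb E\Big[\ell'_{t,*}-\ell'_{t,I_t}+\epsilon_t+B_t-B_{t-1}+\frac{(\alpha+9)Q_t}{\sqrt{\alpha t}}\Big]+\frac{K\alpha}T.$$
We have $\mathbb E\sum_t(\ell'_{t,*}-\ell'_{t,I_t})\le2b-\mathbb ER_T$ and $\alpha+9\le2\alpha$. So (10) and (11) yield
$$\mathbb ER_T\le O(F(c,b)+K\alpha)+4\,\mathbb E\sum_t\sum_{k\ne*}\sqrt{\alpha p_{t,k}/t}.$$
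Finally,
$$4\sqrt{\alpha p_{t,k}/t}\le\frac{p_{t,k}\Delta_k}2+\frac{8\alpha}{t\Delta_k}.$$
The first terms on the right sum to $\mathbb ER_T/2$ in expectation. Rearranging,
$$\mathbb ER_T\le O(F(c,b)+K\alpha)+16\alpha(1+\log T)\sum_{k\ne*}\frac1{\Delta_k}.$$
Since $K\le2\sum_{k\ne*}1/\Delta_k$, this proves the theorem. ∎

## Appendix E: Proofs for Known and Unknown Attack Budget

**Proof of Corollary 8, part 1.** The profile $F(c,b)=f(c)+ab$ satisfies (A1) and (A2). In any chain $c_1,\dots,c_n$, we have $T>b_n\ge a^{n-i}f(c_i)$. Hence
$$c_i\le\big|\{c:f(c)<Ta^{-(n-i)}\}\big|.$$
Summing over $i$ gives $W(F)\le J_a(f)$. So (A3) holds, and Theorem 4 applies. The converse follows from Theorem 1 and Proposition 2. ∎

**Proof of Corollary 6.** The lower bound follows from Theorem 1 and Proposition 3. For the upper bound, put $a'=a/120\ge2$ and
$$r_0=S+Kc\Big\lceil\log_{a'}\frac T{Kc}\Big\rceil\ge Kc.$$
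Let $f=r_0$ on $[0,c]$ and $f=\infty$ beyond it. Then $KJ_{a'}(f)\le r_0$. By part 1 of Corollary 8, INF-R attains $120r_0+aC'$ for $C\le c$. Since $\log a'\ge\frac18\log a$, this has the stated order. ∎

**Proof of Corollary 8, part 2.** Substitute $z=Kc/r$. For $z\ge1$, we have $f_\eta(c)\ge T$. So for $\eta<1$,
$$KJ_2(f_\eta)\le r\int_0^1\Big(1+\frac{z^{-\eta}}{\log2}\Big)dz\le\frac{3r}{1-\eta}.$$
Part 1, applied to $3f_\eta/(1-\eta)$ with $a=2$, gives the upper bound.

Now suppose that $\kappa(f_1(C)+C')$ is attained. We may assume $\kappa\ge2$. Let $H=\log(T/r)$ and $h=2\log(100\kappa)$. For $1/H\le z\le1/h$, we have $f_1(c)\le4Te^{-1/z}$, and hence
$$\log\frac{T}{25\kappa f_1(c)}\ge\frac1z-\log(100\kappa)\ge\frac1{2z}.$$
If $H>h$, Proposition 2 with $f=\kappa f_1$ and $a=\kappa$ gives
$$25\kappa\log\kappa\ge\int_{1/H}^{1/h}\frac{dz}{2z}=\frac12\log\frac Hh .$$
So $H$ is bounded by a function of $\kappa$ alone. Equivalently, $\kappa\to\infty$ as $T/r\to\infty$. ∎
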